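# Learning Compositional Data Beyond Trees: Random Circuits of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hierarchical tasks are known to be learnable when their graph is a tree, so that every feature is used once. Deep computations, however, reuse their features. We study Boolean hierarchies of width $n$ and depth $L$ in which each feature is a typical random function of $s$ features below it and is read by $s$ features above it. The wiring is unknown and may be any such graph without short cycles. The learner sees uniformly random inputs and one noisy label, whose mean is linear in the top level. For every sufficiently large constant $s$, we prove that the wiring and all the rules can be recovered exactly in time $n^{O(1)}\theta^{-L}$, where $\theta\simeq s2^{-s}$ measures the correlation between a rule and its inputs. This is polynomial at every depth $O(\log n)$. Statistical query algorithms need resources $\theta^{-L}$ up to polynomial factors, so logarithmic depth is their exact limit. For rules that are uncorrelated with their inputs, the cost at logarithmic depth becomes stretched-exponential in $n$.

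---

Deep networks are often said to escape the curse of dimensionality because natural tasks are compositions of simple functions. Compositionality cannot be the whole explanation. Under standard cryptographic assumptions, even circuits of logarithmic depth cannot be learned efficiently from uniformly random examples [1]. Which compositional functions can be learned, and on which graphs, is posed as an open problem in [2].

The Random Hierarchy Model (RHM) of Cagnetta, Petrini, Tomasini, Favero and Wyart [3] suggests that the typical ones can. Random composition rules leave weak correlations between small patches and the label. These correlations reveal which patches are *synonyms*, meaning that they represent the same higher-level feature. With $m$ synonyms per feature, the predicted sample complexity is proportional to $m^L$.

This argument relies on the model being a tree, where a patch informs the label only through the one feature that it represents. When features are reused, synonyms no longer have the same label statistics. Features on one level become correlated through shared inputs. Each feature also reaches the label along exponentially many paths, whose contributions can cancel.

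In this paper we show that the mechanism survives all three effects. We define a Boolean hierarchy with feature reuse (Sec. I) and determine its statistical query complexity up to polynomial factors, with an efficient algorithm attaining the upper bound (Sec. II). The algorithm recovers the hidden graph and its rules from label correlations, one level at a time (Sec. III). The appendices contain the estimates on which the proofs rest.

### A. Relationship to other results on hierarchical learning

Hierarchies on trees were studied in [4,5]. Malach and Shalev-Shwartz [6] learn Boolean circuits on a known tree under a local correlation assumption. Ren, Dandi, Krzakala and Lee [7] prove that layerwise gradient descent learns the RHM from $m^{(1+o(1))L}$ examples. Both works use the conditional independence provided by the tree. Daniely [8] treats more general hierarchies, but with labels at intermediate levels. Arora et al. [9] learn sparse random generative networks without labels, starting from the observed layer.

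For Boolean functions under the uniform distribution, there are algorithms for constant-depth circuits [10] and for random decision trees [11]. Das et al. [12] prove a statistical query lower bound, exponential in depth, for dense random sign networks. To our knowledge, no earlier algorithm learns random bounded fan-in circuits with feature reuse in polynomial time at depth $C\log n$ for arbitrary $C$.

Several of our tools are borrowed. The levelwise use of label correlations comes from [3–6]. The diagram expansion below is the expansion into trails from linear cryptanalysis, and their orthogonality is Nyberg's linear hull identity [13]. Heuristic attacks that remove secret rounds of a cipher one at a time appear in [14]. The lower bound uses the standard variance method for statistical queries [15].

## I. A Random Hierarchy with Feature Reuse

Throughout, $s$ is a sufficiently large constant and $n$ is sufficiently large in terms of $s$. Implicit constant factors may depend on $s$. We set

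$$\gamma=\Big\lceil \frac{3000}{s}\log_2 n\Big\rceil \qquad\text{and assume}\qquad L\le n^{1/s}.$$

*Wiring.* There are levels $V_0,\dots,V_L$ of $n$ nodes each. Every $u\in V_\ell$ with $\ell\ge1$ is joined to a *patch* $\partial u\subset V_{\ell-1}$ of $s$ nodes. Every node below the top level belongs to exactly $s$ patches. We assume that this undirected graph has no cycle of length at most $\gamma$. Otherwise it is arbitrary.

Such wirings exist at every depth (Appendix A). They are far from being trees, since the $s^L$ paths descending from a top node all end among $n$ inputs.

*Rules.* For $g:\{\pm1\}^s\to\{\pm1\}$, let $\hat g(B)=\mathbb E_a[g(a)\prod_{i\in B}a_i]$. We call $g$ *regular* if it is balanced and

$$2^{-1.1s}\le \hat g(B)^2\le \tfrac15\, s2^{-s}\qquad\text{for }1\le |B|\le 3. \tag{1}$$

Balanced rules are those of the RHM with two symbols and $m=2^{s-1}$. All but a fraction $2^{-\Omega(s)}$ of them are regular. Each non-input node $u$ receives an independent, uniformly random regular rule $g_u$. We write

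$$\pi(B)=\mathbb E\,\hat g(B)^2,\qquad \theta=\sum_{i=1}^s\pi(\{i\}).$$

The numbers $\pi(B)$ form a probability distribution on nonempty sets. As $s\to\infty$, $\theta=(1+o(1))s2^{-s}$.

*Data.* The input $x$ is uniform on $\{\pm1\}^n$. The features are $z_u=x_u$ on $V_0$ and $z_u=g_u(z_{\partial u})$ above it. The target is

$$f(x)=\frac1n\sum_{j\in V_L}c_jz_j,$$

where the unknown $c_j$ are independent and uniform on $[-1,1]$. The label is any random variable with $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$.

This covers both noiseless regression and noisy binary classification. A learner that observes the entire top level can draw $c$ and compute such a label itself.

## II. Sample and Time Complexity

We address the following question.

> **Q:** *What does it cost to recover a typical circuit of this kind from input–label pairs alone?*

*Logarithmic depth is learnable.*

**Theorem 1.** *There is an algorithm that takes $s,n,L$ and $P=\lceil n^{31}\theta^{-L}\rceil$ examples and runs in time $n^{O(1)}\theta^{-L}$. For every wiring as above, it succeeds with probability $1-O(1/n)$ over the rules, $c$ and the examples. On success it returns the wiring and all the rules, up to renaming and negating non-input features. It also returns a predictor $\tilde f$ with $\max_x|\tilde f(x)-f(x)|\le n^{-10}$.*

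For fixed $s$, the time is polynomial whenever $L=O(\log n)$. Since $\theta^{-1}\simeq 2m/s$, the depth dependence has the form predicted for trees in [3]. The gain of a factor $s$ per level reflects the number of paths to the label.

*Greater depth is not.* A statistical query with tolerance $\tau$ asks for $\mathbb E\,\phi(x,y)$, where $|\phi|\le1$, and may receive any answer within $\tau$ of it.

**Theorem 2.** *Let the labels take values $\pm1$. Suppose that an algorithm, which may know the wiring, makes $Q$ queries with tolerance $\tau$ and returns $\tilde f$ with $|\tilde f|\le1$. There are valid answers for which*

$$\mathbb E\,|\mathrm{Cov}(\tilde f,f)|\le\sqrt\Delta+\frac{Q\Delta}{\tau^2},\qquad \Delta=2L^2\theta^{L-1}. \tag{2}$$

*Now let $s$ be even and $L\ge\gamma$. Replace every rule by*

$$g^0(a)=a_1a_2\prod_{k=2}^{s/2}\min(a_{2k-1},a_{2k}),$$

*with its inputs negated independently at random. Then (2) holds with $\Delta=2^{-n^{500/s}}$. In both ensembles, $\mathbb E\,\mathrm{Var}f=(1-o(1))/(3n)$.*

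Capturing a constant fraction of the variance in the regular ensemble therefore requires $Q/\tau^2\ge\theta^{-L}n^{-O(1)}$. The algorithm of Theorem 1 can be run with $O(n^3L)$ queries of tolerance $\theta^{L/2}n^{-O(1)}$. The two bounds agree up to polynomial factors.

The rule $g^0$ is uncorrelated with each of its inputs. The second part of Theorem 2 thus proves, for these circuits and for statistical queries, the role that [3] attributes to local correlations.

## III. Correlations Reveal the Hierarchy

Fix a level $\ell\ge1$ and put $h=L-\ell$. For a set of nodes $A$, write $z_A=\prod_{u\in A}z_u$. We study $\mathrm{Cov}(y,z_A)$ for $A\subset V_{\ell-1}$.

### A. Correlations as Sums over Diagrams

Fix $j\in V_L$ and set $R_L=\{j\}$. For $i=L,\dots,1$, each $w\in R_i$ picks a nonempty set $B_w\subset\partial w$. Let $R_{i-1}$ consist of the nodes picked an odd number of times. At step $i=\ell$, the nodes of $A$ count as picked once more.

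These choices form a *diagram*, with weight $\prod_w\hat g_w(B_w)$. Nodes in the sets $R_i$ are *active*. The diagram is *closed* if $R_0=\emptyset$. Expanding each rule in its Fourier series shows that $\mathbb E_x[z_jz_A]$ is the total weight of the closed diagrams.

Call a diagram *alive* if the set arriving at level $\ell-1$ is nonempty before $A$ is added. Let $\Sigma_j(A)$ be the total weight of closed, alive diagrams. The remaining diagrams come from the constant term of $z_j$, viewed as a function of level $\ell-1$. Constants do not contribute to covariances, so

$$\mathrm{Cov}(z_j,z_A)=\Sigma_j(A)-\Sigma_j(\emptyset)\,\mathbb E_x z_A. \tag{3}$$

The law of a rule is invariant under negating any input. Hence $\mathbb E\,\hat g(B)\hat g(B')=0$ for $B\ne B'$. At the highest level where two diagrams differ, some active node picks different sets, so their weights are orthogonal.

It follows that *the mean square of a sum of diagrams is the probability of that family* under the Markov chain in which active nodes pick independently from $\pi$.

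We measure the size of a diagram by

$$Y=\sum_{i\ge1:\ |R_i|\ge2}|R_i|,$$

and call it *small* if $Y<\gamma/10$. Levels with a single active node do not count towards $Y$.

### B. Signal and Noise

For a node $w$, define $a_w\in\mathbb R^{V_L}$ as follows. The entry $a_w(j)$ sums, over descending paths from $j$ to $w$, the product of $\hat g_u(\{p\})$ over the edges $u\to p$ of the path. The *signal* of $w$ is

$$\alpha_w=\langle c,a_w\rangle/n.$$

Call $A\subset V_{\ell-1}$ *separated* if no two of its nodes are joined by a path of length at most $\gamma/4$ within levels $0,\dots,\ell-1$. Every subset of a patch is separated, since such a path would close a short cycle.

**Proposition 1.** *If $A$ is separated and $|A|\ge2$, then*

$$\mathrm{Cov}(y,z_A)=D_A+\zeta_A,\qquad \mathbb E\,\zeta_A^2\le\theta^hn^{-42}.$$

*Either $D_A=0$, or $D_A$ has the following form. Any two nodes of $A$ are joined by a unique path of length at most $\gamma/4$. These paths form a tree $H_A$ with a unique highest node $w(A)$, whose level lies in $[\ell,\ell+\gamma/8]$. For each node $w$ that has lower neighbors in $H_A$, let $B_w$ be their set. Then $\sum_w(|B_w|-1)=|A|-1$ and*

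$$D_A=\kappa_A\,\alpha_{w(A)},\qquad \kappa_A=\prod_w\hat g_w(B_w).$$

*In particular, $D_A=\hat g_u(A)\,\alpha_u$ for $A\subset\partial u$.*

The proof is in Appendices B and C. Thus the label correlations of a patch reproduce the nonlinear Fourier coefficients of its rule, up to one common factor. The next result, proved in Appendix D, shows that cancellations neither destroy this factor nor make two nearby features indistinguishable.

**Proposition 2.** *With probability $1-O(1/n)$ over the rules:*

1. *$\|a_u\|\ge\theta^{(L-k)/2}n^{-1/2}$ for every $k$ and every $u\in V_k$.*
2. *If $w\ne w'$ and their levels differ by at most $\gamma/8$, then $\|\kappa a_w+\kappa'a_{w'}\|\ge|\kappa|\,\|a_w\|/n$ for all real $\kappa,\kappa'$.*

To pass from vectors to signals, let $v\ne0$ be independent of $c$. Conditioning on all coordinates of $c$ except one where $|v_j|$ is largest gives

$$\Pr\big[|\langle c,v\rangle|/n\le\delta\big]\le\delta\, n^{3/2}/\|v\|. \tag{4}$$

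### C. Recovering Patches and Synonyms

Suppose that levels $0,\dots,\ell-1$ are known. Let $C(B)$ be the empirical covariance of $y$ and $z_B$, and set $\tau_\ell=\theta^{h/2}n^{-15}$. The algorithm builds level $\ell$ in two steps.

1. **Patches.** Accept a separated triple $A\subset V_{\ell-1}$ if there are a regular rule $g$, an identification of $A$ with three of its inputs, and a number $|t|\ge n^9\tau_\ell$ such that
$$|C(B)-t\,\hat g(B)|\le2\tau_\ell\qquad\text{for all }B\subset A,\ |B|\ge2 .$$
For each pair lying in an accepted triple, declare the union of the accepted triples containing it to be a patch.

2. **Synonyms.** Assign to each patch $S$ the rule
$$\tilde g(a)=\operatorname{sign}\sum_{B\subset S,\ |B|\ge2}C(B)\prod_{p\in B}a_p .$$

The second step is the counting method of [3] with the additive part of the label statistics removed. That part is where the other features reading the same nodes contribute.

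*Proof of Theorem 1.* The following events are defined using the true features. They hold at all levels with probability $1-O(1/n)$.

- **(E1)** $|C(B)-D_B|\le2\tau_\ell$ for all separated pairs and triples, and for all subsets of patches with $|B|\ge2$.
- **(E2)** $|\alpha_u|\ge n^{10}\tau_\ell$ for all $u\in V_\ell$.
- **(E3)** Suppose that $B,B'$ are pairs in a separated triple, $D_B,D_{B'}\neq0$ and $w(B)\ne w(B')$. Then $|q'D_B-qD_{B'}|\ge n^{-8}|D_B|$ for all degree-two coefficients $q,q'$ of regular rules.

For (E1), there are $O(n^3L)$ sets. By Proposition 1 and Chebyshev's inequality, each has $|\zeta_B|>\tau_\ell$ with probability at most $n^{-12}$. Since $P\tau_\ell^2\ge n$, Hoeffding's inequality controls the sampling errors.

For (E2), Proposition 2 and (4) give failure probability at most $n^{-3}$ per node.

For (E3), apply (4) to $v=q'\kappa_Ba_{w(B)}-q\kappa_{B'}a_{w(B')}$. Proposition 2 gives $\|v\|\ge|q'\kappa_B|\,\|a_{w(B)}\|/n$, while $|D_B|\le|\kappa_B|\,\|a_{w(B)}\|/\sqrt n$. Each of the $O(n^3L)$ conditions therefore fails with probability $O(n^{-6})$.

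Assume these events, and assume inductively that the lower levels have been recovered. Regular rules are closed under permutations and negations, so the names and signs of the recovered features do not matter.

*True triples are accepted.* A triple inside $\partial u$ passes with $g=g_u$ and $t=\alpha_u$, by (E1) and (E2).

*False triples are rejected.* Suppose that $A$ is accepted. Its four subsets of size at least two satisfy

$$|D_B-t\hat g(B)|\le4\tau_\ell .$$

By (1), each $|D_B|$ is $\Omega(n^9\tau_\ell)$. For two pairs $B,B'\subset A$ we also have $|\hat g(B')D_B-\hat g(B)D_{B'}|\le8\tau_\ell$. If their highest nodes differed, (E3) would make this quantity $\Omega(n\tau_\ell)$.

All three pairs therefore have the same highest node $w$. This node lies on all three paths, so $H_A$ consists of three legs leaving $w$. Every other node has at most one lower neighbor in $H_A$.

Let $\rho_p$ be the product of the linear coefficients on the leg leading to $p\in A$. If $p\in\partial w$, this product is empty. Otherwise $|\rho_p|\le\sqrt\theta$. The ratio $D_A/D_{A\setminus p}$ equals $\rho_p$ times a ratio of coefficients of $g_w$ of degrees three and two. Acceptance and (1) give

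$$\frac{2^{-0.05s}}{2\sqrt s}\le\Big|\frac{D_A}{D_{A\setminus p}}\Big|\le|\rho_p|\,\sqrt s\,2^{0.05s}.$$

For large $s$ this forces $|\rho_p|>\sqrt\theta$. Hence $A\subset\partial w$. Distinct patches share at most one node, so Step 1 returns exactly the true patches.

*Rules are exact.* For $S=\partial u$, the sum in Step 2 equals

$$\alpha_u\Big(g_u(a)-\sum_{p\in S}\hat g_u(\{p\})a_p\Big)+O(\tau_\ell).$$

By (1), the linear term has absolute value less than $1/2$. By (E2), $\tilde g=\operatorname{sign}(\alpha_u)\,g_u$. This completes the induction.

At the top level, $\alpha_j=c_j/n$. Dividing $C(B)$ by the recovered coefficient of any pair $B\subset\partial j$ gives the matching readout weight with error $O(n^{-15})$. This yields $\tilde f$. The time is dominated by computing $O(n^3L)$ empirical covariances. ∎

### D. The Cost of Depth and of Missing Correlations

*Proof of Theorem 2.* We use the constants $\epsilon=2^{7-s}$ and $K=\lfloor2^{\gamma/5}\rfloor$ of Appendix B.

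Condition on $c$, on the rules above level 1, and on the algorithm's randomness. Write $f=\sum_{R\subset V_1}F(R)z_R$, and let $f_0=F(\emptyset)\in[-1,1]$. Let $\Pr[R\to A]$ denote one step of the chain with no set added.

For a fixed $\psi$ with $\mathbb E_x\psi^2\le1$, averaging over the first-level rules gives

$$\begin{aligned}\mathbb E\big(\mathbb E_x[\psi\,(f-f_0)]\big)^2&=\sum_{R\ne\emptyset}F(R)^2\sum_A\Pr[R\to A]\,\hat\psi(A)^2\\&\le\sum_{R\ne\emptyset}F(R)^2\epsilon^{\min(|R|,K)}=:\sigma^2 .\end{aligned}$$

The equality is orthogonality, and the inequality follows from (B1) and Parseval's identity. Convexity over the top nodes, orthogonality and (B4) then give $\mathbb E\sigma^2\le\Delta$.

Every query has the form $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Answer it by $\mathbb E\phi_0+f_0\,\mathbb E\phi_1$ for as long as this is valid. The sequence of queries and the output generated by these reference answers do not depend on the first-level rules.

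By Chebyshev's inequality, some reference answer is invalid with probability at most $Q\Delta/\tau^2$. For the reference output, take $\psi=\tilde f-\mathbb E_x\tilde f$. Its expected absolute covariance with $f$ is at most $\sqrt\Delta$. This proves (2).

For $g^0$, each factor $\min(a,b)=(ab+a+b-1)/2$ has a flat spectrum. Thus $\pi(B)\le2^{2-s}$ for all $B$, and $\pi(B)=0$ for $|B|\le1$. Orthogonality, (B1) and (B2) remain valid.

The active set now at least doubles in each of the first $\lfloor\gamma/2\rfloor$ steps, so it exceeds size $K$. By (B2), we get $\mathbb E\sigma^2\le L2^L\epsilon^K\le2^{-n^{500/s}}$.

Finally,

$$\mathbb E\,\mathrm{Var}f=\frac1{3n^2}\sum_j\big(1-\mathbb E(\mathbb E_xz_j)^2\big).$$

Here $\mathbb E(\mathbb E_xz_j)^2$ is the probability that the chain with $A=\emptyset$ closes. For regular rules this is $o(1)$, by Lemma 1 with $\ell=L$ and the absence of small closed diagrams for $A=\emptyset$ (Appendix C). For $g^0$ it is $o(1)$ by (B2). ∎

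## IV. Conclusion

The tree structure is not what makes random hierarchies learnable. In circuits that reuse every feature, local label correlations still determine each level, including its wiring. They do so at a cost of $\theta^{-1}$ per level, and no statistical query algorithm achieves a better exponential rate. Synonyms no longer share their label statistics, but they remain identifiable once an additive term is removed.

The result has limits. The fan-in must be a very large constant, and we have not optimized the powers of $n$. The rules are regular and are not shared between positions. The mean label is linear in the top features. The cycle condition excludes grids, and also uniformly random wirings, which contain a few short cycles. The algorithm works level by level, and the lower bounds concern statistical queries only. Whether end-to-end gradient descent attains the same rate on these circuits remains open.

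## Appendix A: Statistics of the Rules and of the Wiring

*Rules.* For a uniformly random balanced rule and $B\ne\emptyset$, the coefficient $\hat g(B)$ is a centered, rescaled hypergeometric variable with variance $1/(2^s-1)$. The variable $2^{s/2}\hat g(B)$ has sub-Gaussian tails. Its atoms are $4\cdot2^{-s/2}$ apart and have mass $O(2^{-s/2})$, with an absolute constant.

Each of the at most $s^3$ conditions in (1) therefore fails with probability $2^{-\Omega(s)}$. The fourth moment of $2^{s/2}\hat g(B)$ is bounded, so conditioning on regularity changes second moments by a factor $1+o(1)$. For large $s$,

$$\pi(B)\le2^{2-s},\qquad\theta=(1+o(1))s2^{-s},\qquad\hat g(\{i\})^2\le\theta/4 .$$

Negating input $i$ flips $\hat g(\{i\})$ and no other linear coefficient. The signs of the linear coefficients are thus independent, uniform, and independent of their magnitudes.

*Existence of wirings.* By the Erdős–Sachs theorem [16], for every even $n\ge4(2s)^\gamma$ there is a $2s$-regular graph on $n$ vertices with girth greater than $\gamma$. Our $\gamma$ meets this condition for large $s$ and $n$.

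Orient this graph along Euler tours. Take a copy of its vertex set at each level, and let the patch of a vertex be its out-neighbors on the level below. A cycle in the resulting wiring projects to a closed non-backtracking walk, so its length exceeds $\gamma$.

*Few nodes are shared.* Let $T\subset V_i$ with $|T|\le 2^{\gamma/5}$. We claim that at most $4|T|$ of the edges below $T$ end at a node shared by two or more members of $T$.

For each node shared by $k\ge2$ members, join those members by a path of $k-1\ge k/2$ auxiliary edges. If the claim fails, this multigraph has more than $2|T|$ edges. It then has a subgraph of minimum degree three, and hence a cycle of length at most $2\log_2|T|+2$. That gives a cycle in the wiring of length at most $4\log_2|T|+4\le\gamma$, a contradiction.

## Appendix B: Large Diagrams

Set $\lambda=2^{-s/8}$, $\epsilon=2^{7-s}$ and $K=\lfloor2^{\gamma/5}\rfloor$. For large $s$, we have $\epsilon\le\theta$ and $(1+\lambda)^s\le2$.

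Let $R'$ result from one step of the chain started at $R$, with no set added. For every fixed set $A'$,

$$\mathbb E\,\lambda^{|R'\triangle A'|}\le\epsilon^{\min(|R|,K)}. \tag{B1}$$

To prove this for $|R|\le K$, let $s_w$ count the nodes of $\partial w$ that lie in no other patch of $R$. Counting only these nodes bounds the left side by

$$\prod_{w\in R}2^{2-s}\,2^{s-s_w}(1+\lambda)^{s_w}.$$

Appendix A gives $\sum_w(s-s_w)\le4|R|$, which proves (B1). For larger $R$, condition on the choices of all but $K$ nodes and absorb them into $A'$.

Write $r_i=|R_i|$. By (B1), at any step, including the one where $A$ is added,

$$\Pr[r_{i-1}=r\mid R_i]\le\lambda^{-r}\epsilon^{\min(r_i,K)} .$$

**Lemma 1.** *For every $A\subset V_{\ell-1}$ and $0\le Y_0\le\gamma$,*

$$\Pr[R_\ell\ne\emptyset,\ R_0=\emptyset,\ Y\ge Y_0]\le2L^2\theta^h2^{-sY_0/7}.$$

*Proof.* First suppose that some $r_i$ exceeds $K$. Take the lowest such level and sum the transition bounds over all later sizes. This gives

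$$\Pr[R_0=\emptyset,\ \max_ir_i>K]\le L\epsilon^K\Big(\sum_{r\ge0}(\epsilon/\lambda)^r\Big)^L\le L2^L\epsilon^K. \tag{B2}$$

Since $K$ grows faster than $L+\gamma$, this is at most $\theta^L2^{-s\gamma}$.

Now fix a size sequence with all $r_i\le K$, with $r_\ell\ge1$ and $r_0=0$. It is positive from level $L$ down to some level at most $\ell$, and zero afterwards.

A step from size one to size one with $i\ne\ell$ has probability exactly $\theta$. Bound every other step from a nonempty set by $\epsilon^{r_i}\lambda^{-r_{i-1}}$. Assign the factor $\lambda^{-r_{i-1}}$ to level $i-1$ when $r_{i-1}\ge2$, and to level $i$ otherwise. A level of size $r\ge2$ then contributes at most

$$\epsilon^r\lambda^{-r-1}\le\theta\,2^{-sr/6}.$$

A level of size one contributes at most $\theta$, except for one possible extra factor $\lambda^{-1}$ at level $\ell$. At least $h+1$ levels are nonempty, so the sequence has probability at most

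$$\lambda^{-1}\theta^{h+1}2^{-sY/6}. \tag{B3}$$

It remains to count the possible sequences. A *run* is a maximal block of consecutive levels with $r_i\ge2$. Descending paths from a single node cannot meet within $\lfloor\gamma/2\rfloor$ steps. During those steps the size cannot decrease, unless $A$ is added.

Every run therefore has at least $\lfloor\gamma/2\rfloor$ levels, except possibly the one containing level $\ell$ or $\ell-1$. The number of runs is at most $1+2Y/\gamma$.

A sequence is determined by its lowest nonempty level, the starting levels of its runs, and the division of $Y$ into levels and runs. There are at most $3^Y$ such divisions. Hence the number of sequences with a given $Y$ is at most

$$L^{2+2Y/\gamma}3^Y\le L^26^Y.$$

Multiply this by (B3) and sum over $Y\ge Y_0$. For large $s$, the result is at most $L^2\theta^h2^{-sY_0/7}$. Adding (B2) proves the lemma. ∎

When $\ell=1$, the proof treats the final step only through the bound $\epsilon^{\min(|R_1|,K)}$. With $Y_0=0$ it therefore also gives

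$$\mathbb E\big[\epsilon^{\min(|R_1|,K)}\,\mathbf 1_{R_1\ne\emptyset}\big]\le2L^2\theta^{L-1}. \tag{B4}$$

## Appendix C: Small Diagrams

We now prove Proposition 1. Take a small, closed, alive diagram, with $A$ separated or empty.

Let $H$ be the graph joining each active $w$ to the nodes of $B_w$. Attach a dangling edge from above to $j$ and to each node of $A$. A vertex is active exactly when it has an odd number of edges from above, and then it also has an edge below. Counting dangling edges, every vertex of $H$ has degree at least two.

*Paths are short.* Let $\Gamma$ be a cycle of $H$, or a path in $H$ between two nodes of $A$. At least $|\Gamma|/2$ of its vertices have an edge of $\Gamma$ below them, and all of these are active.

Suppose that such a vertex $w$ is the only active node of its level. The number of edges of $\Gamma$ between that level and the one below is positive and even, and all of them meet $w$. So $w$ has two such edges, and the rest of $\Gamma$ lies below $w$. This can happen for only one vertex. Therefore

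$$|\Gamma|\le2Y+2\le\gamma/4 .$$

It follows that $H$ is a forest. By separation, no path of $H$ within levels $0,\dots,\ell-1$ joins two nodes of $A$.

*The shape is determined.* Every vertex of $H$ at level $\ell$ or above descends from $j$. These vertices and the edges below them form a rooted tree. Let $U\subset V_{\ell-1}$ be its set of endpoints.

Consider a component of the part of $H$ within levels $0,\dots,\ell-1$. It contains at most one node of $U$, since $H$ is a forest. It contains at most one node of $A$, by separation. All degrees are at least two, so it must contain one of each and be a path between them. The path may be a single vertex.

Thus $|U|=|A|$. In particular, no such diagram exists when $A=\emptyset$.

For $|A|\ge2$, the graph $H$ is a tree. It consists of the paths between nodes of $A$, together with a descending path from $j$ to their highest vertex. The former paths have length at most $\gamma/4$, so they are unique in the wiring and do not depend on the diagram. Their union is $H_A$.

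The upper tree has $|A|$ endpoints, and each lower active node picks one node. Hence $\sum_w(|B_w|-1)=|A|-1$.

Replacing the top path by any descending path from any top node to $w(A)$ gives another diagram with the same $Y$. If small diagrams exist, their total weight for the top node $j$ is therefore $\kappa_Aa_{w(A)}(j)$. Summing with weights $c_j/n$ gives $D_A$. If none exist, set $D_A=0$. For $A\subset\partial u$, the star at $u$ gives diagrams with $Y=0$, so $D_A=\hat g_u(A)\alpha_u$.

*The remainder.* In (3), both remaining sums contain only diagrams with $Y\ge\gamma/10$. Lemma 1 bounds their mean squares. Since $|\mathbb E_xz_A|\le1$ and $|c_j|\le1$,

$$\mathbb E\,\zeta_A^2\le8L^2\theta^h2^{-s\gamma/70}\le\theta^hn^{-42}.\qquad∎$$

## Appendix D: Survival of the Signal

We prove Proposition 2. Put $\omega_{wp}=\hat g_w(\{p\})/\sqrt\theta$. By (1) and Appendix A, these numbers have independent uniform signs, satisfy $\mathbb E\omega_{wp}^2=1/s$, and obey $\delta\le|\omega_{wp}|\le1/2$ for some $\delta=\delta(s)>0$.

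A vector $\beta$ on one level evolves to the next by

$$\beta_+(w)=\sum_{p\in\partial w}\omega_{wp}\beta(p).$$

For $u\in V_k$, let $\beta_i^u$ be the evolution to level $i$ of the unit vector at $u$. Then $a_u=\theta^{(L-k)/2}\beta_L^u$. The *cone* of $u$ is the set of nodes reached from it by ascending paths.

Set $b=\lfloor\gamma/8\rfloor$. We will use polynomially many instances of two Hoeffding bounds. Each fails with probability $e^{-\Omega(\log^2n)}$, so we may assume that all of them hold.

*One step nearly preserves inner products.* Let $\beta,\beta'$ depend only on rules at or below their level. Each node lies in $s$ patches, so $\langle\beta_+,\beta'_+\rangle$ has conditional mean $\langle\beta,\beta'\rangle$.

Its summands are independent over $w$. Each is bounded by $\frac s4\|\beta\|_\infty\sum_{p\in\partial w}|\beta'(p)|$, and the squares of these bounds sum to at most $s^4\|\beta\|_\infty^2\|\beta'\|^2/16$. Hoeffding's inequality gives

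$$|\langle\beta_+,\beta_+'\rangle-\langle\beta,\beta'\rangle|\le s^2\log n\;\|\beta\|_\infty\|\beta'\| . \tag{D1}$$

Taking $\beta'=\beta$, the norm changes by at most $s^2\log n\,\|\beta\|_\infty$.

*The vectors stay spread out.* For $t\le\gamma/2$, ascending paths of length $t$ from $u$ have distinct endpoints. Hence $\|\beta^u_{k+t}\|_\infty\le2^{-t}$.

For $i\ge k+b$, each entry $\beta_i^u(w)$ is a sum of entries of $\beta_{i-b}^u$, multiplied by the weights of unique paths of length $b$. These weights are at most $2^{-b}$ in absolute value. The lowest edges of the paths are distinct and have independent signs. Hoeffding's inequality gives

$$\|\beta_i^u\|_\infty\le2^{-b}\log n\;\|\beta_{i-b}^u\| . \tag{D2}$$

By (D1), the norm is at most $1+2s^2\log n$ during the first $b$ steps. Moreover, $L\le n^{1/s}$, while $2^b\ge n^{375/s}/2$. Induction with (D1) and (D2) now shows that all norms are at most

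$$M=2+2s^2\log n .$$

Once each of the vectors involved has evolved for $b$ steps, all later steps together change any norm or inner product by at most

$$Ls^2(\log n)^2\,2^{-b}M^2\le2^{-b/2}. \tag{D3}$$

*The first steps do not lose the signal.* Let $t_0=O(\log\log n)$ be the least integer with $s^{t_0/2}\ge1+2s^2\log n$. Put $\mu=\delta^{t_0}$, which is inverse polylogarithmic in $n$. For $t\le t_0$, every nonzero entry of $\beta_{k+t}^u$ has magnitude at least $\mu$.

For $t_0<t\le\gamma/2$, consider the $s^{t_0}$ nodes reached at step $t_0$. Their cones are disjoint up to step $t$. Let $\tilde\beta$ be the evolution of their indicator vector. Then $\|\beta^u_{k+t}\|\ge\mu\|\tilde\beta\|$.

After $t'$ further steps, the entries of $\tilde\beta$ are at most $2^{-t'}$ in absolute value. By (D1),

$$\|\tilde\beta\|\ge s^{t_0/2}-2s^2\log n\ge1 .$$

So $\|\beta^u_{k+t}\|\ge\mu$ for all $t\le\gamma/2$. Together with (D3), this gives $\|\beta_L^u\|\ge\mu/2\ge n^{-1/2}$ and proves part 1.

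*Distinct features have distinct directions.* Part 2 is a lower bound on the angle between two vectors, so we may order the levels of $w,w'$ as $k\le k'$. If $k=L$, the vectors are orthogonal. Otherwise set $i=\min(L,k'+b)$.

The cones of the $s$ upper neighbors of $w$ are disjoint up to level $i$. At most one of them meets the cone of $w'$ at level $i$. Indeed, two such meeting points would be joined by a path through $w$, and also by a path inside the cone of $w'$, which does not contain $w$. These paths would produce a cycle of length at most $\gamma$.

Consequently, $\beta_i^w$ has a part of norm at least $\delta\mu$ outside the support of $\beta_i^{w'}$. The Gram determinant of the two vectors is at least $\delta^2\mu^4$. By (D3), it remains at least $\delta^2\mu^4/2$ at level $L$. The sine of the angle between $a_w$ and $a_{w'}$ is therefore at least $\delta\mu^2/(2M^2)\ge1/n$, which proves part 2. ∎
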